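# A SHORT PROOF THAT DISTANCE-k GRAPH COLORING IS NP-COMPLETE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

McCormick (1981) proved that distance-$k$ graph coloring, with the number of colors as part of the input, is NP-Complete for every fixed $k \ge 2$. He deduced the same for the optimal non-overlapping direct cover problem for sparse Hessians. We give a short proof of both results. A single construction, with no cases on $k$, turns a graph without isolated vertices into a graph whose distance-$k$ chromatic number exceeds the original chromatic number by a known amount. It is verified by measuring distances to one vertex. An appendix gives Karp's brief encoding of satisfiability into ordinary coloring, so that only the NP-Completeness of 3-Satisfiability is assumed.

## 1. Introduction

Suppose that the Hessian of a smooth function $F:\mathbb{R}^n\to\mathbb{R}$ is to be estimated from differences of the gradient. A difference along a sum of coordinate vectors estimates the sum of the corresponding columns. If no two of those columns have a possible non-zero in the same row, each column can be read off from the sum. For instance, with the sparsity pattern

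$$
\begin{pmatrix}1&1&0&0\\1&1&1&0\\0&1&1&1\\0&0&1&1\end{pmatrix},
$$

columns 1 and 4 can share a difference, so three differences are enough.

McCormick (1981) identified the best such grouping with a distance-2 coloring of a graph, and proved that distance-$k$ coloring is NP-Complete for each fixed $k\ge2$. His proof encodes a Boolean formula in a layered graph whose edges depend on the parity of $k$. It uses many explicit paths to force the colors, and then examines each repeated color for conflicts. The theorem is also proved by Lin and Skiena (1995). Sharp (2007) obtained a finer result, which we do not reprove: for fixed $k\ge2$ and a fixed number $p$ of colors, the problem is polynomial if $p\le\lfloor 3k/2\rfloor$ and NP-hard otherwise.

Our purpose is to prove McCormick's theorem with almost no checking. Every vertex that our construction adds is within distance $k$ of all other vertices, so it simply costs one color. No colors need to be forced or reused. By working first in a bipartite graph, where all distances are doubled, we also avoid separating odd $k$ from even $k$.

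Section 2 defines the Hessian problem, Section 3 contains the proof, and Section 4 compares it with related constructions. Appendix 1 treats ordinary coloring.

## 2. Non-Overlapping Direct Covers

We use McCormick's terminology. In a symmetric sparsity pattern, an **unknown** is an entry $h_{ij}$ that may be non-zero. Two columns **overlap** if some row has an unknown in both. A **non-overlapping direct cover** (NDC) is a family of groups of columns such that:

(1) no two columns of one group overlap;

(2) for each unknown $h_{ij}=h_{ji}$, column $i$ or column $j$ belongs to some group.

Each group costs one gradient evaluation. In decision form, the **optimal NDC problem** asks whether a given pattern has an NDC with at most $p$ groups, where $p$ is part of the input.

Deleting repeated occurrences of a column preserves both conditions, so we may take the groups to be disjoint and non-empty. If all diagonal entries are unknowns, condition (2) says that every column is used. An NDC is then just a partition of the columns into groups without overlaps.

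## 3. The Graph Coloring Problem; NP-Completeness

All graphs are finite, simple and non-empty. We write $d_G(x,y)$ for the number of edges in a shortest path from $x$ to $y$ in $G$. A **proper distance-$k$ coloring** of $G$ gives different colors to distinct vertices $x,y$ whenever $d_G(x,y)\le k$. Let $\chi_k(G)$ be the least number of colors in such a coloring, so that $\chi=\chi_1$ is the chromatic number.

**Distance-$k$ Graph Coloring Problem (D$k$GCP):** Given a graph $G$ and an integer $p$, is $\chi_k(G)\le p$?

We reduce from ordinary coloring, D1GCP, which is NP-hard even for graphs without isolated vertices (Karp (1972); a full proof is in Appendix 1).

Fix $k\ge2$, and let $G=(V,E)$ have no isolated vertices. We construct a graph $G'$ in two steps.

**Step 1.** Replace each edge of $G$ by a path of length $2k$, and join the midpoints of these paths to one new vertex $z$. Call the result $B$.

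The graph $B$ is connected. It is also bipartite: alternate sides along each path, with both ends on the first side, and put $z$ opposite the midpoints. Let $X$ be the side containing $V$.

**Step 2.** Let $G'$ have vertex set $X$, with two vertices adjacent when they have a common neighbor in $B$.

A step in $G'$ can be replaced by two steps in $B$. Conversely, every second vertex of a path in $B$ between vertices of $X$ gives a path in $G'$. Hence

$$
d_B(x,y)=2\,d_{G'}(x,y)\qquad\text{for } x,y\in X. \tag{1}
$$

In $B$, a vertex of $V$ is exactly $k$ steps from the nearest midpoint, while an interior vertex of a replacement path is at most $k-1$ steps from one. Hence

$$
d_B(x,z)=k+1\quad\text{if } x\in V,\qquad\qquad d_B(x,z)\le k\quad\text{if } x\notin V. \tag{2}
$$

Two propositions determine which vertices of $G'$ may share a color.

**Proposition 1.** If $x\in X\setminus V$ and $y\in X$, then $d_{G'}(x,y)\le k$.

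**Proof.** By (1) and (2),

$$
2\,d_{G'}(x,y)\le d_B(x,z)+d_B(z,y)\le 2k+1,
$$

and $d_{G'}(x,y)$ is an integer. $\square$

**Proposition 2.** Distinct vertices $u,v\in V$ satisfy $d_{G'}(u,v)\le k$ if and only if they are adjacent in $G$.

**Proof.** A path from $u$ to $v$ in $B$ that visits $z$ has length at least $2k+2$, by (2). One that avoids $z$ consists of whole replacement paths, each of length $2k$. So $d_B(u,v)\le2k$ exactly when a single replacement path joins $u$ and $v$. Now apply (1). $\square$

**Theorem 1** (McCormick (1981)). For each fixed $k\ge2$, D$k$GCP is NP-Complete.

**Proof.** The problem is in NP, since a proposed coloring can be checked by computing all distances.

By Propositions 1 and 2, a coloring of $G'$ is a proper distance-$k$ coloring exactly when each vertex of $X\setminus V$ has a color used nowhere else, and the colors on $V$ form a proper ordinary coloring of $G$. Therefore

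$$
\chi_k(G')=\chi(G)+|X\setminus V|. \tag{3}
$$

Thus $(G,p)\mapsto(G',\,p+|X\setminus V|)$ reduces ordinary coloring of graphs without isolated vertices to D$k$GCP. The reduction takes polynomial time, since $B$ has $|V|+(2k-1)|E|+1$ vertices. $\square$

The passage to Hessians is McCormick's.

**Corollary 1.** The optimal NDC problem is NP-Complete, even when all diagonal entries are unknowns.

**Proof.** A family of disjoint groups can be checked in polynomial time, so the problem is in NP. Given a graph on $\{1,\dots,n\}$, let $h_{ij}$ be an unknown exactly when $i$ and $j$ are equal or adjacent. Distinct columns $i,j$ overlap exactly when some vertex is equal or adjacent to each of $i$ and $j$, that is, when their distance is at most 2. By Section 2, an NDC with at most $p$ groups exists if and only if a proper distance-2 coloring with at most $p$ colors does. Apply Theorem 1 with $k=2$. $\square$

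## 4. Conclusions and Further Remarks

The proof gives slightly more than Theorem 1 states. By (1) and (2), $G'$ has diameter at most $k+1$, so D$k$GCP remains NP-Complete on such graphs. At diameter at most $k$ the problem is trivial, because all colors must differ.

The ingredients of the construction are familiar. It is a standard observation that every graph is an induced subgraph of the $k$th power of a subdivision of itself (see, e.g., Nešetřil, Ossona de Mendez, Pilipczuk and Zhu (2020), Section 5). Step 2 forms the column intersection graph used by Coleman and Moré (1981), also known as the half-square (Chen, Grigni and Papadimitriou (2002)).

The closest earlier reductions hold their auxiliary vertices together with a central clique or vertex, and that idea is theirs. For $k=2$, our $G'$ is a split graph, and hardness on split graphs is due to Bodlaender, Kloks, Tan and van Leeuwen (2000). Banerjee, Engels and Hoang (2024) extend that reduction to even distances for a recoloring problem. Related constructions were used by Agnarsson, Greenlaw and Halldórsson (2000) for approximate coloring of powers. Bourjolly, Laporte and Pesant (2002) and Balasundaram, Butenko and Trukhanov (2005) used them for distance versions of the clique problem. These last three attributions are from memory, and we have not compared our proof line by line with those papers or with Lin and Skiena (1995).

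Constructions of this kind commonly split according to parity, since the center of a path may be a vertex or an edge. Katsikarelis, Lampis and Paschos (2019) discuss this point. Both familiar shapes can be seen in $G'$. It consists of $G$ with each edge stretched to length $k$, together with a clique on the midpoints if $k$ is even, or a vertex adjacent to the two central vertices of each path if $k$ is odd. The simplification offered here is that neither shape has to be defined or analyzed. In $B$ every replacement path has a midpoint, and the rounding in Proposition 1 covers both parities and all pairs involving an added vertex.

## Appendix 1. Ordinary Graph Coloring

An instance of 3-Satisfiability (3SAT) consists of atoms $u_1,\dots,u_n$, $n\ge1$, and clauses $C_1,\dots,C_m$, each a set of three of the literals $u_i,\bar u_i$. The question is whether some truth assignment makes a literal of every clause true. This problem is NP-Complete (see Garey and Johnson (1979)). The following encoding is Karp's, up to minor changes. It is the one that McCormick's construction generalizes.

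**Theorem 2** (Karp (1972)). D1GCP is NP-hard, even for graphs without isolated vertices.

**Proof.** Given an instance of 3SAT, take a clique $t_0,t_1,\dots,t_n$, a vertex for each literal, and a vertex for each clause. Join $u_i$ and $\bar u_i$ to each other and to every $t_j$ with $j\notin\{0,i\}$. Join each clause to $t_0$ and to every literal it does not contain. This graph is built in polynomial time and has no isolated vertices.

Suppose it has a proper coloring with $n+1$ colors, named so that $t_j$ has color $j$. Then $u_i$ and $\bar u_i$ have colors $0$ and $i$ in some order. Declare the one with color $i$ true. Each clause has some color $i\ne0$. It is therefore not adjacent to the true literal of color $i$, and so contains that literal.

Conversely, given a satisfying assignment, color $t_j$ with $j$, each true literal with its index, and each false literal with $0$. Give each clause the color of a true literal that it contains. No other literal has that color, so the coloring is proper and uses $n+1$ colors. $\square$
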